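\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\allowdisplaybreaks

\title[Nonlinear filtering with subquadratic memory]{Optimal nonlinear filtering with subquadratic memory for McKean-Vlasov particle systems}
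\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ weakly interacting diffusions on a fixed time interval. Every pair is observed through a bounded sensor of finite rank with signal-to-noise ratio $1/N$. First we prove that no recursive filter with vanishing time step and $o(N^2)$ bits of memory asymptotically beats a Kushner-Stratonovich equation whose gain depends on the law of its own solution, and that $O(N)$ bits come arbitrarily close to it. Then we let the filter reread the observations. If the number of passes times the number of bits is $o(N^2)$, the error is bounded below by means of the corresponding smoothing equation. This bound is sharp when the least solution of that equation is stable. Neither lower bound restricts the computing time. For constant signals, the second one establishes the hard phase of rank-one matrix estimation in this model of computation.
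\end{abstract}

\maketitle

\section{Introduction}

Nonlinear filtering is the problem of following a hidden signal from a stream of noisy observations. Its solution, the Kushner-Stratonovich equation, is recursive, because the current conditional law summarizes the past. If the signal consists of $N$ particles, this law lives on a space of dimension proportional to $N$, and a filter that can actually be run must keep a much smaller summary. We determine the best accuracy that such a summary allows, for McKean-Vlasov particle systems observed through many weak sensors.

Filtering equations for McKean-Vlasov signals were derived by Sen and Caines \cite{sc}. Maroulas and Xiong \cite{mx} studied large deviations of filters with a small signal-to-noise ratio $\varepsilon$, and Qiao and Zhu \cite{qz} did so for McKean-Vlasov signals. In \cite{qz} there is one sensor, and the filter leaves the neighbourhood of the prior only on events that are exponentially rare in $1/\varepsilon$. Weak sensors become informative when each particle meets about $1/\varepsilon$ of them. This happens if $\varepsilon=1/N$ and every pair of particles is observed, for instance through $\cos(X^i_t-X^j_t)$ in a network of oscillators. One snapshot of the data then has size $N^2$.

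Our results concern a fixed horizon, bounded sensors of finite rank, and filters that read the data in short time steps. Theorem \ref{one} shows that the optimal error of a recursive filter is the same for all memory sizes strictly between the orders $N$ and $N^2$. It is the error of a one-particle Kushner-Stratonovich equation which is itself of McKean-Vlasov type. Theorem \ref{many} treats filters which make $p$ passes over the data with $M$ bits, where $pM=o(N^2)$. Their error is bounded below through a law dependent smoothing equation, and the bound is sharp under a stability condition. Examples show that the one-pass error, the many-pass error and the Bayes error are different. We do not compute the Bayes error in general.

For a signal that is constant in time, our model is the spiked Wigner model. Its Bayes error is described by a replica symmetric formula \cite{lm,cmx}. It is predicted that efficient algorithms cannot beat approximate message passing, even in the so-called hard phase where the Bayes estimator does \cite{lkz}. This was proved by Celentano, Montanari and Wu \cite{cmw} for first order methods with boundedly many iterations, and by Montanari and Wein \cite{mw} for polynomials of bounded degree. Manoel et al.\ \cite{mktz} analysed streaming algorithms that retain only posterior marginals. Lower bounds on memory or on queries were obtained by Raz \cite{raz} for parities, by Dudeja and Hsu \cite{dh} for tensor PCA, and by Simchowitz, El Alaoui and Recht \cite{ser} for PCA. These bounds give orders of magnitude of the resources, and not the limiting error. We know of no earlier result that identifies the limiting error over all algorithms with subquadratic memory, even for constant signals.

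The lower bounds come from a large deviation estimate, Proposition \ref{key}. Its main step draws a small multiple of $N$ samples from a conditional law. The samples show that $o(N^2)$ bits can record the observation noise only along the part of the signal that is already known. The remaining noise is Gaussian by the central limit theorem, and integrating it out leaves the one-particle problem. Three devices are borrowed: the reduction of streaming to communication \cite{ams,dh}, the optimality condition of rate-distortion theory \cite{cs,ko}, and, for the upper bounds, Gaussian conditioning \cite{bo,bm}.

Section \ref{pre} collects notation and standard inequalities. Section \ref{equ} introduces the system and the two limiting equations, and Section \ref{main} states the results. The large deviation estimate is proved in Section \ref{ldp} and the two theorems in Section \ref{proofs}.

Throughout, $C$ is a positive constant that may vary between occurrences and never depends on $N$.

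\section{Preliminaries}\label{pre}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $A^*$ for the transpose. Symmetric matrices are ordered as quadratic forms. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\Pi_V^\perp=\Id-\Pi_V$. The space $\mathcal P_2(\mR^n)$ carries the Wasserstein metric $\mathbb W_2$. We denote laws by $\sL$, relative entropy by $H(\cdot\,|\,\cdot)$ and mutual information by $I(\cdot\,;\cdot)$.

A GOE matrix $G$ is symmetric, with independent centred Gaussian entries of variance $1$ above the diagonal and $2$ on it. Thus
\begin{equation}\label{goe}
\Cov(a^*Gb,\,a'^*Gb')=(a\cdot a')(b\cdot b')+(a\cdot b')(b\cdot a'),
\end{equation}
and $\Pi_V^\perp G\Pi_V^\perp$ is independent of $G\Pi_V$.

\subsection{Entropy inequalities}

Besides the chain rule and data processing, we use the following facts.

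\begin{enumerate}
\item[(E1)] $\mE'X\le H(\mP'|\mP)+\log\mE e^X$. In particular, for any event $E$,
$$\mP'(E)\le \frac{H(\mP'|\mP)+\log2}{\log(1/\mP(E))}.$$
\item[(E2)] If $\xi_1,\dots,\xi_K$ are independent given $(R,\tau)$, then
$$I(R;\xi_1,\dots,\xi_K|\tau)\le\sum_aI(R;\xi_a|\tau).$$
\item[(E3)] (Shearer's inequality, see \cite{mt}.) Let $\mP$ be a product measure and let each coordinate belong to at most $r$ of the sets $S_i$. Then the marginals satisfy $\sum_iH(\mP'_{S_i}|\mP_{S_i})\le rH(\mP'|\mP)$.
\item[(E4)] (Talagrand \cite{ta}.) If $\gamma$ is Gaussian with covariance at most $2\,\Id$, then $\mathbb W_2^2(\nu,\gamma)\le4H(\nu|\gamma)$.
\end{enumerate}

\subsection{Stability of Gaussian channels}

Let $\xi$ have law $\mu$ on a Polish space, and let $g$ be a bounded measurable map into a separable Hilbert space. Let $U$ be the observation of $g(\xi)$ in white noise. We call $Q(x,x')=\langle g(x),g(x')\rangle$ the kernel of this channel, and put
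$$O_g(\psi,\psi')=\mE\big[\mE[\psi(\xi)|U]\,\mE[\psi'(\xi)|U]\big].$$
For a bounded kernel $\Delta$, let $\|\Delta\|_\mu$ be the supremum of $\mE|\Delta(x,x')|$ over all couplings $(x,x')$ of $\mu$ with itself.

\begin{lemma}\label{stab}
If $g,g'$ have kernels $Q,Q'$ and $|\psi|,|\psi'|\le1$, then
$$|O_g(\psi,\psi')-O_{g'}(\psi,\psi')|\le4\|Q-Q'\|_\mu.$$
\end{lemma}

\begin{proof}
Let $O(s,s')$ correspond to the map $(\sqrt s\,g,\sqrt{s'}g')$. Observing $\sqrt s\,g(\xi)$ is equivalent to observing the constant signal $g(\xi)$ for a time $s$. The Kushner-Stratonovich equation therefore gives
$$\partial_sO=\mE\langle\Cov(\psi,g|U),\Cov(\psi',g|U)\rangle,$$
and likewise for $\partial_{s'}O$. Let $x_1,\dots,x_4$ be conditionally independent samples from the posterior; each has law $\mu$. With $\Delta_{ab}=(Q-Q')(x_a,x_b)$,
$$(\partial_s-\partial_{s'})O=\mE\big[\psi(x_1)\psi'(x_2)(\Delta_{12}-\Delta_{14}-\Delta_{32}+\Delta_{34})\big].$$
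Integrate along the segment $s+s'=1$.
\end{proof}

\section{The law dependent Kushner-Stratonovich equation and the law dependent smoothing equation}\label{equ}

\subsection{The signal-observation system}

Fix $T>0$ and put $\varepsilon=1/N$. For $0\le t\le T$ and $1\le i,j\le N$, consider
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dif X^i_t=b(X^i_t,\mu^N_t)\dif t+\sigma(X^i_t,\mu^N_t)\dif B^i_t,\qquad\mu^N_t=\frac1N\sum_j\delta_{X^j_t},\\[3pt]
\dif Y^{ij}_t=\sqrt\varepsilon\,f(X^i_t)^*Af(X^j_t)\dif t+\dif W^{ij}_t,\qquad Y_0=0.
\end{array}\right.
\end{equation}
The $B^i$ are standard Brownian motions, and $W$ is a symmetric matrix Brownian motion such that $W_t/\sqrt t$ is GOE. The $X^i_0$ have a common law $\mu_0\in\mathcal P_2(\mR^n)$. All these objects are independent. We assume throughout:

\begin{enumerate}
\item[$(\mathbf H_{b,\sigma})$] $b$ and $\sigma$ are Lipschitz on $\mR^n\times\mathcal P_2(\mR^n)$.
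\item[$(\mathbf H_{f})$] $f:\mR^n\to\mR^d$ is Lipschitz, $|f|\le1$, and $A$ is a symmetric $d\times d$ matrix.
\end{enumerate}

Let $\xi^i$ solve the McKean-Vlasov equation
$$\dif\xi^i_t=b(\xi^i_t,\sL_{\xi^i_t})\dif t+\sigma(\xi^i_t,\sL_{\xi^i_t})\dif B^i_t,\qquad\xi^i_0=X^i_0.$$
The $\xi^i$ are independent, with a common law $\mu$ on $C([0,T],\mR^n)$. Propagation of chaos \cite{sz,cd} gives
\begin{equation}\label{chaos}
\frac1N\sum_i\mE\sup_{t\le T}|X^i_t-\xi^i_t|^2\longrightarrow0.
\end{equation}
We fix a Lipschitz function $\varphi:\mR^n\to[-1,1]$. The task is to estimate $\varphi(X^i_T)$ for all $i$.

\subsection{The one-particle problem}

Let $\cQ$ be the set of bounded measurable maps from $[0,T]$ to the positive semidefinite $d\times d$ matrices. For $q\in\cQ$, let one path $\xi$ with law $\mu$ be observed through
\begin{equation}\label{U}
\dif U_t=q_t^{1/2}Af(\xi_t)\dif t+\dif\bar W_t,
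\end{equation}
where $\bar W$ is an independent standard Brownian motion. For a functional $\psi$ of the path with $|\psi|\le1$, and for $s,t\le T$, set
$$e_s(q;\psi)=\mE\,\Var(\psi(\xi)|U_{[0,s]}),\qquad \cS^s_t(q)=\mE\big[\mE[f(\xi_t)|U_{[0,s]}]\,\mE[f(\xi_t)|U_{[0,s]}]^*\big].$$
Put $\bar\varphi(x)=\varphi(x_T)$ and $e(q)=e_T(q;\bar\varphi)$. With $\Gamma_t=\mE[f(\xi_t)f(\xi_t)^*]$ and $\psi_{\theta,t}(x)=\theta\cdot f(x_t)$ for $|\theta|=1$, we have
\begin{equation}\label{eS}
e_s(q;\psi_{\theta,t})=\theta^*(\Gamma_t-\cS^s_t(q))\theta.
\end{equation}
The kernel of $U_{[0,s]}$ is $\int_0^sf(x_r)^*Aq_rAf(x'_r)\dif r$. Hence Lemma \ref{stab} yields
\begin{equation}\label{lip}
\|\cS^s_t(q)-\cS^{s'}_t(q')\|+|e_s(q;\psi)-e_{s'}(q';\psi)|\le C\int_0^T\|q_r1_{r\le s}-q'_r1_{r\le s'}\|\dif r.
\end{equation}
The functions $t\mapsto\cS^s_t(q)$ are equicontinuous, since $t\mapsto f(\xi_t)$ is continuous in $L^2$. Moreover $\cS^s_t$ is nondecreasing in $q$, since increasing $q$ amounts to adding an independent observation.

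\subsection{The two equations and their solutions}

Let $\mathbb L_t$ be the generator of $\xi$ and $\hat W$ the innovation process of \eqref{U}. We require the gain $q$ to be determined by the law of the filter $\pi_t=\sL(\xi_t|U_{[0,t]})$:
\begin{equation}\label{ks}
\left\{\begin{array}{l}
\dif\pi_t(F)=\pi_t(\mathbb L_tF)\dif t+\big(\pi_t(Ff)-\pi_t(F)\pi_t(f)\big)^*Aq_t^{1/2}\dif\hat W_t,\\[3pt]
q_t=\mE[\pi_t(f)\pi_t(f)^*].
\end{array}\right.
\end{equation}
This is the law dependent Kushner-Stratonovich equation. A solution means a gain $q\in\cQ$ with $q_t=\cS^t_t(q)$ for all $t$, together with its filter.

\begin{lemma}
Eq.\eqref{ks} has a unique solution $q^\circ$, and $q^\circ$ is continuous.
\end{lemma}

\begin{proof}
By \eqref{lip}, $\|\cS^t_t(q)-\cS^t_t(q')\|\le C\int_0^t\|q_r-q'_r\|\dif r$, so Picard iteration and Gronwall's lemma apply. Continuity follows from \eqref{lip} and equicontinuity.
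\end{proof}

The law dependent smoothing equation is
\begin{equation}\label{sm}
q_t=\cS^T_t(q),\qquad0\le t\le T.
\end{equation}
It may have several solutions. For $\alpha\ge0$, the iterates of $q\mapsto\cS^T(q)+\alpha\Id$ started from $0$ increase. By \eqref{lip}, their limit $q^{(\alpha)}$ is the least fixed point of this map, and it is continuous. Set
$$q^-=q^{(0)},\qquad q^+=\lim_{\alpha\downarrow0}q^{(\alpha)}.$$
Both solve \eqref{sm}, and $q^-\le q^+$. We call $q^-$ \emph{stable} if $q^+=q^-$.

\begin{lemma}\label{gen}
$(i)$ If $q\in\cQ$ is continuous and $q_t-\cS^T_t(q)$ is positive definite for all $t$, then $q^+\le q$.

$(ii)$ Replace $A$ by $\sqrt\lambda A$. For all $\lambda>0$ outside a countable set, $q^-$ is stable provided that $q^-_t$ is positive definite for all $t$. This proviso holds, for instance, if $d=1$ and $\mE f(\xi_t)\ne0$ for all $t$.
\end{lemma}

\begin{proof}
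In $(i)$ we have $q\ge\cS^T(q)+\alpha\Id$ for small $\alpha$, so $q$ dominates the iterates that define $q^{(\alpha)}$.

For $(ii)$, let $\cS^T$ refer to $\lambda=1$. Then $r(\lambda)=\lambda q^-(\lambda)$ is the least fixed point of $\lambda\cS^T$, and it is nondecreasing in $\lambda$. For $\lambda'>\lambda$, the gain $r(\lambda')/\lambda$ satisfies the hypothesis of $(i)$ at $\lambda$, because $\cS^T(r(\lambda'))=r(\lambda')/\lambda'$. Hence $q^+=q^-$ at every continuity point of the monotone function $\lambda\mapsto\int_0^T\mathrm{tr}\,r_t(\lambda)\dif t$. The last claim follows from $q^-_t\ge(\mE f(\xi_t))^2$.
\end{proof}

\section{The optimal errors}\label{main}

\begin{definition}
A filter with $M$ bits, $p$ passes and time step at most $\delta$ consists of a partition of $[0,T]$ with mesh at most $\delta$ and a state in $\{0,1\}^M$. In each pass it visits the intervals from left to right. At each visit it replaces the state by a measurable function of the state and of the increments of the path $Y$ inside that interval. At the end it outputs $\hat\varphi\in\mR^N$, a function of the state. All these functions are arbitrary, and may depend on the visit and on an independent random seed. The error of the filter is
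$$\err_N=\frac1N\sum_i\big(\hat\varphi^i-\varphi(X^i_T)\big)^2.$$
\end{definition}

A recursive filter is the case $p=1$. Neither the computing time nor the work space within a visit is restricted.

\begin{theorem}\label{one}
Assume $(\mathbf H_{b,\sigma})$ and $(\mathbf H_f)$, and let $\eta>0$.

$(i)$ There is $c>0$ such that every sequence of one-pass filters with time step at most $c$ and $M\le cN^2$ satisfies
$$\mP\big(\err_N\le e(q^\circ)-\eta\big)\to0.$$

$(ii)$ For every $\delta>0$ there are $C$ and one-pass filters with time step at most $\delta$ and $M\le CN$ such that $\mP(\err_N\ge e(q^\circ)+\eta)\to0$.
\end{theorem}

\begin{theorem}\label{many}
Assume $(\mathbf H_{b,\sigma})$ and $(\mathbf H_f)$, and let $\eta>0$.

$(i)$ There is $c>0$ such that every sequence of filters with time step at most $c$ and $pM\le cN^2$ satisfies
$$\mP\big(\err_N\le e(q^+)-\eta\big)\to0.$$

$(ii)$ For every $\delta>0$ there are $C$ and filters with time step at most $\delta$, $p\le C$ and $M\le CN$ such that $\mP(\err_N\ge e(q^-)+\eta)\to0$.
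\end{theorem}

The two bounds in Theorem \ref{many} match when $q^-$ is stable. If the signals are the independent processes $\xi^i$, the proofs bound the probabilities in both parts $(i)$ by $e^{-cN}$ for large $N$.

In the following examples $n=d=1$, $b=\sigma=0$ and $A=1$. The law $\mu_0$ is supported in $[-1,1]$, where $f(x)=\varphi(x)=x$. For an independent standard Gaussian $Z$, put
$$\Psi(\gamma)=\mE\big[\mE[\xi_0|\sqrt\gamma\xi_0+Z]^2\big].$$
Then \eqref{sm} reads $q=\Psi(Tq)$. This is the fixed point equation of approximate message passing \cite{lkz}.

\begin{example}[Rereading helps]
Let $\mu_0$ have nonzero mean and positive variance. Then $\Psi(0)>0$ and $\Psi$ is strictly increasing. Eq.\eqref{ks} gives $q^\circ_t=\Psi(\gamma_t)$, where $\dot\gamma=\Psi(\gamma)$ and $\gamma_0=0$. Since $\gamma_t<T\Psi(\gamma_t)$ for $t\le T$, the function $\gamma$ does not reach $Tq^-$. Hence $e(q^-)<e(q^\circ)$ for every $T$.

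The filter that we construct for Theorem \ref{many}$(ii)$ uses only boundedly many $N\times N$ matrices, and it tolerates rounding. A one-pass filter with $O(N^2\log N)$ bits can store these matrices and imitate it. So the exponent $2$ in Theorem \ref{one} is optimal.
\end{example}

\begin{example}[The hard phase]
Let $\mu_0$ be Bernoulli with parameter $\varrho$. Bounding the posterior probability of $1$ by $\varrho/(1-\varrho)$ times the likelihood ratio gives $\Psi(\gamma)\le\varrho^2e^\gamma/(1-\varrho)$. If $eT\varrho^2<1-\varrho$, then Lemma \ref{gen}$(i)$ applies to $q=1/T$, and $e(q^+)\ge\varrho-1/T$. The constant $1/e$ is the known threshold of local algorithms \cite{mo}.

On the other hand, let $x\in\{0,1\}^N$ be the signal. Its entropy is at most $N\varrho\log(e/\varrho)$. Duncan's formula \cite{du} states that
$$I(x;Y)=\frac1{4N}\int_0^T\mE\|xx^*-\mE[xx^*|Y_{[0,t]}]\|^2\dif t,$$
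and the integrand is nonincreasing. Choose $\hat x\in\{0,1\}^N$ with $\hat x\hat x^*$ closest to $\mE[xx^*|Y]$. Since $|x|^2|\hat x-x|^2\le2\|\hat x\hat x^*-xx^*\|^2$, the Bayes error is asymptotically at most $32T^{-1}\log(e/\varrho)$.

Now take $T=\varrho^{-3/2}$ with $\varrho$ small. The Bayes error is $o(\varrho)$. Yet every filter with vanishing time step and $pM=o(N^2)$ has limiting error at least $\varrho(1-\sqrt\varrho)$, which is nearly the prior variance.
\end{example}

\section{A large deviation estimate}\label{ldp}

In this section $\mP$ is the law of the system in which $Y$ is driven by $\xi=(\xi^1,\dots,\xi^N)$ in place of $(X^1,\dots,X^N)$. We write $\xi^{-i}=(\xi^j)_{j\ne i}$ and $\psi(\xi)=(\psi(\xi^i))_i\in\mR^N$.

\subsection{Transcripts}

Let $0=t_0<\dots<t_m=s\le T$, where $m=0$ is allowed. Put $\delta_k=t_k-t_{k-1}$, and let the \emph{batch} $R_k$ consist of the increments of $Y$ inside $[t_{k-1},t_k]$.

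A \emph{transcript} $\tau$ is a string of bits of fixed length. Each bit is a measurable function of the preceding bits and of one batch, whose index depends only on the position of the bit. Any event $\{\tau=\text{a given string}\}$ has the form $\bigcap_k\{R_k\in A_k\}$. As the batches are independent given $\xi$, we obtain:

\begin{enumerate}
\item[(R)] Given $(\xi,\tau)$, the batches are independent. The conditional law of $R_k$ is unchanged if $\tau$ is replaced by a prefix that contains all bits computed from $R_k$.
\end{enumerate}

Prefixes always have deterministic length. A prefix is \emph{$k$-admissible} if the bits computed from $R_k$ that it omits, if any, form a block directly after it.

\subsection{A pathwise measure of the error}

We need to measure, for each realization, how well $\tau$ predicts $\psi(\xi)$. Let $|\psi|\le1$. For a probability measure $\rho$ on $[-1,1]^N$ put
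$$Z_\rho(\xi)=\int e^{-|\psi(\xi)-c|^2/2}\rho(\dif c).$$
For each value of $\tau$ choose a maximizer $\rho_\tau$ of $\mE[\log Z_\rho(\xi)|\tau]$. One exists by weak compactness. Define
$$D^\tau_\psi=-\frac2N\log Z_{\rho_\tau}(\xi).$$

\begin{lemma}\label{D}
$(i)$ For all $c\in\mR^N$, $\ \mE\big[\exp\{\frac12(ND^\tau_\psi-|\psi(\xi)-c|^2)\}\big|\tau\big]\le1$.

$(ii)$ For fixed $\tau$, changing one $\xi^i$ changes $D^\tau_\psi$ by at most $4/N$.

$(iii)$ If $\tau'$ extends $\tau$ by one bit, then $\mP(D^{\tau'}_\psi\le D^\tau_\psi-\eta)\le2e^{-\eta N/2}$.

$(iv)$ For every probability measure $\mP'\ll\mP$,
$$\mE'D^\tau_\psi\ge\frac1N\sum_i\mE'\,\Var'(\psi(\xi^i)|\tau,\xi^{-i}).$$
\end{lemma}

\begin{proof}
For $c$ in the cube, $(i)$ is the first order condition for $\rho_\tau$ in the direction of the Dirac mass at $c$. For other $c$, project onto the cube. Statement $(ii)$ is immediate. Given $\tau$, the measure $\rho_{\tau'}$ takes at most two values. So $(i)$ gives $\mE[Z_{\rho_{\tau'}}/Z_{\rho_\tau}]\le2$, and $(iii)$ follows from Markov's inequality.

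For $(iv)$, put $v_i=\mE'[\psi(\xi^i)|\tau,\xi^1,\dots,\xi^{i-1}]$ and $r_i=\psi(\xi^i)-v_i$. For fixed $c$, with $y_i=v_i-c_i$,
$$\tfrac12\big(|r|^2-|\psi(\xi)-c|^2\big)=\sum_i\big(-r_iy_i-\tfrac12y_i^2\big).$$
By Hoeffding's lemma, applied successively in $i$, the exponential of this sum has $\mP'$-mean at most $1$ given $\tau$. Integrating in $\rho_\tau(\dif c)$ and using Jensen's inequality, we get $N\mE'D^\tau_\psi\ge\mE'|r|^2$. Further conditioning only decreases the expected variances.
\end{proof}

\subsection{The estimate}

Let $\cT$ consist of $\bar\varphi$ and all the $\psi_{\theta,t}$. For $\delta\in(0,1)$, fix a $\delta^{1/(2d)}$-net $\Theta_\delta$ of the unit sphere of $\mR^d$ with $|\Theta_\delta|\le3^d\delta^{-1/2}$. Given $q\in\cQ$ and a transcript $\tau'$, define the event
$$\cG_k(\tau')=\big\{D^{\tau'}_{\psi_{\theta,t_{k-1}}}\ge\theta^*(\Gamma-q)_{t_{k-1}}\theta\ \text{ for all }\theta\in\Theta_\delta\big\}.$$
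It expresses that $\tau'$ explains at most the part $q$ of the second moment $\Gamma$ at time $t_{k-1}$.

\begin{proposition}\label{key}
Let $q\in\cQ$ be continuous and $\eta>0$. There is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $N\ge\delta^{-3}$. Take any $s\le T$, any partition of $[0,s]$ with mesh at most $\delta$, any transcript $\tau$ with at most $\delta^3N^2$ bits, any $k$-admissible prefixes $\tau_k$, and any $\psi\in\cT$. Then
\begin{equation}\label{keyeq}
\mP\Big(\bigcap_{k=1}^m\cG_k(\tau_k)\cap\big\{D^\tau_\psi\le e_s(q;\psi)-\eta\big\}\Big)\le e^{-\delta^2N}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose not. Then there is a sequence of counterexamples with $\delta\to0$. All limits below refer to this sequence, and constants do not depend on $\delta$. Passing to a subsequence, we may assume that $s\to s_\infty$ and that $\psi\to\psi_\infty\in\cT$ pointwise. By \eqref{lip},
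$$e_s(q;\psi)\to e_\infty:=e_{s_\infty}(q;\psi_\infty).$$

{\bf Step 1.} We tilt $\mP$ towards the event in \eqref{keyeq}.

That event is $\{g=0\}$, where
$$g=\big(D^\tau_\psi-e_s(q;\psi)+\eta\big)_++\max_{k\le m,\ \theta\in\Theta_\delta}\Big(\theta^*(\Gamma-q)_{t_{k-1}}\theta-D^{\tau_k}_{\psi_{\theta,t_{k-1}}}\Big)_+ .$$
Let $\mP'$ have density proportional to $e^{-\delta Ng}$. Then
$$H(\mP'|\mP)+\delta N\mE'g=-\log\mE e^{-\delta Ng}\le\delta^2N,$$
and hence
\begin{equation}\label{tilt}
H(\mP'|\mP)\le\delta^2N,\qquad\mE'g\le\delta,\qquad\limsup\mE'D^\tau_\psi\le e_\infty-\eta.
\end{equation}
The density is a function of $(\xi,\tau)$. So conditional laws given $(\xi,\tau)$ are unchanged, and (R) holds under $\mP'$.

Let $\mP^k$ be obtained from $\mP$ by removing the drift of $Y$ in batch $k$. Girsanov's theorem gives $\mE[\dif\mP/\dif\mP^k]\le e^{C\delta N}$. By (E1),
$$H(\mP'|\mP^k)\le2H(\mP'|\mP)+C\delta N\le C\delta N.$$
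Under $\mP^k$, the product form of transcript events makes $R_k$ independent of $\xi$ given any prefix $\tau'$. The chain rule therefore yields
\begin{equation}\label{info}
I'(\xi;R_k|\tau')\le C\delta N,\qquad H\big(\sL'(R_k)\,|\,\sL^k(R_k)\big)\le C\delta N.
\end{equation}

{\bf Step 2.} We show that $\tau$ records almost no noise outside a small subspace.

Fix $k$. Let $G=(Y_{t_k}-Y_{t_{k-1}})/\sqrt{\delta_k}$, which is GOE under $\mP^k$. Let $u=u(\xi)$ be the $N\times d$ matrix with rows $f(\xi^i_{t_{k-1}})^*/\sqrt N$, so that $\|u\|\le1$. Let $S_{k,i}$ be the covariance matrix of the $i$-th row of $Gu$ given $(\xi,\tau)$. The aim of Steps 2 and 3 is to find $\epsilon_{k,i}=\epsilon_{k,i}(\xi,\tau)\ge0$ with
\begin{equation}\label{cov}
S_{k,i}\ge(\Gamma-q)_{t_{k-1}}-\epsilon_{k,i}\Id,\qquad\frac1N\sum_i\mE'\epsilon_{k,i}\le C\delta^{1/(2d)}.
\end{equation}

Let $\bar\tau$ be $\tau_k$ followed by the remaining bits computed from $R_k$. By admissibility, it is a prefix and a function of $(\tau_k,R_k)$. Put $K=\lceil\delta^2N\rceil$. Given $(\tau_k,R_k)$, draw independent samples $\xi_{(1)},\dots,\xi_{(K)}$ from $\sL'(\xi|\tau_k,R_k)$. Let $\sB_0$ be generated by $\bar\tau$ and these samples. By \eqref{info}, the bound on the length of $\tau$, and (E2),
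\begin{equation}\label{total}
\mE'H\big(\sL'(G|\sB_0)\,|\,\mathrm{GOE}\big)\le C\delta N+\delta^3N^2+KI'(\xi;R_k|\bar\tau)\le CK\delta N.
\end{equation}

Let $V_a\subset\mR^N$ be spanned by the columns of $u(\xi_{(1)}),\dots,u(\xi_{(a)})$. Given $\sB_0$, reveal $G\Pi_{V_1},\dots,G\Pi_{V_K}$ in turn. By the chain rule and \eqref{total}, the $a$-th step has expected conditional relative entropy at most $C\delta N$, for some deterministic $a\le K$.

The triple $(\xi_{(a)},\bar\tau,R_k)$ has the law of $(\xi,\bar\tau,R_k)$. By (R), $S_{k,i}$ is also the covariance given $(\xi,\bar\tau)$. So in proving \eqref{cov} we may identify $\xi$ with $\xi_{(a)}$. Put
$$V=V_{a-1},\qquad\sB=\sB_0\vee\sigma(G\Pi_V),\qquad\Sigma=u^*\Pi_V^\perp u.$$
Since $G$ is symmetric, $Gu-\Pi_V^\perp G\Pi_V^\perp u$ is $\sB$-measurable. Given $\sB_0$, the matrix $\Pi_V^\perp G\Pi_V^\perp u$ is a function of $G\Pi_{V_a}$. For a GOE matrix it would be independent of $G\Pi_V$ and Gaussian. By \eqref{goe}, its covariance would be at most $2\,\Id$, and that of its $i$-th row at least $(1-(\Pi_V)_{ii})\Sigma$.

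By (E4) we can couple the conditional law of $\Pi_V^\perp G\Pi_V^\perp u$ given $\sB$ with this Gaussian law, so that the conditional root mean square differences $w_i$ of the rows satisfy $\sum_i\mE'w_i^2\le C\delta N$. As $\Sigma\le\Id$, the triangle inequality for standard deviations gives
$$\Cov\big((Gu)_i|\sB\big)\ge\Sigma-\big((\Pi_V)_{ii}+2w_i\big)\Id.$$
Since $(\xi,\bar\tau)$ is $\sB$-measurable, we conclude that
\begin{equation}\label{step2}
S_{k,i}\ge\mE'\big[\Sigma-((\Pi_V)_{ii}+2w_i)\Id\,\big|\,\xi,\bar\tau\big].
\end{equation}
Here $\frac1N\sum_i\mE'[(\Pi_V)_{ii}+2w_i]\le dK/N+C\sqrt\delta\le C\sqrt\delta$.

{\bf Step 3.} We show that the signal is far from this subspace.

Fix $\theta\in\Theta_\delta$, and write $\chi=\psi_{\theta,t_{k-1}}$ and $D=D^{\tau_k}_\chi$. Then $N\theta^*\Sigma\theta=|\Pi_V^\perp\chi(\xi)|^2$.

First let $V'$ be a deterministic subspace of dimension at most $dK$. Its ball of radius $\sqrt N$ has a $\sqrt{\delta N}$-net with at most $(3/\sqrt\delta)^{dK}\le e^{C\delta N}$ points. Some point $c$ of this net satisfies $|\chi(\xi)-c|^2\le|\Pi_{V'}^\perp\chi(\xi)|^2+\delta N$. Summing Lemma \ref{D}$(i)$ over the net gives
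\begin{equation}\label{net}
\mE\Big[\exp\Big\{\tfrac12\big(ND-|\Pi_{V'}^\perp\chi(\xi)|^2-\delta N\big)_+\Big\}\Big|\tau_k\Big]\le e^{C\delta N}.
\end{equation}

The random subspace $V$ is independent of $\xi$ given $(\tau_k,R_k)$. By data processing, \eqref{tilt} and \eqref{info},
$$\mE'H\big(\sL'(\xi|\tau_k,V)\,|\,\sL(\xi|\tau_k)\big)\le I'(\xi;R_k|\tau_k)+H(\mP'|\mP)\le C\delta N.$$
Applying (E1) conditionally on $(\tau_k,V)$, together with \eqref{net}, we get $\mE'(D-\theta^*\Sigma\theta)_+\le C\delta$. Now sum over $\Theta_\delta$, use $\mE'g\le\delta$, and pass from the net to the sphere. This yields
$$\mE'\max_{|\theta|=1}\big(\theta^*((\Gamma-q)_{t_{k-1}}-\Sigma)\theta\big)_+\le C\delta^{1/(2d)}.$$
Together with \eqref{step2}, this proves \eqref{cov}.

{\bf Step 4.} We pass to the limit for a typical particle.

Let $c_i=\mE'[\psi(\xi^i)|\tau,\xi^{-i}]$. Let $L_i(x)$ be the likelihood of $Y_{[0,s]}$ when $\xi^i$ is replaced by the path $x$, divided by its likelihood under $\xi$. By Lemma \ref{D}$(ii)$, this replacement changes $e^{-\delta Ng}$ by a factor between $e^{-8\delta}$ and $e^{8\delta}$. Exchanging the integration variables $x$ and $\xi^i$, on which $c_i$ does not depend, we get
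\begin{equation}\label{swap}
\mE'(\psi(\xi^i)-c_i)^2\ge e^{-8\delta}\,\mE'\int L_i(x)(\psi(x)-c_i)^2\mu(\dif x).
\end{equation}
Put
$$\Xi^i_t=\frac1{\sqrt N}\sum_j\int_0^tf(\xi^j_r)\dif W^{ij}_r,\qquad\Gamma^N_t=\frac1N\sum_jf(\xi^j_t)f(\xi^j_t)^*,$$
and $a_t=A(f(x_t)-f(\xi^i_t))$. By Girsanov's formula,
$$\log L_i(x)=\int_0^sa_t^*\dif\Xi^i_t-\frac12\int_0^sa_t^*\Gamma^N_ta_t\dif t,$$
up to a term from the diagonal entry. Under $\mP$, given $\xi$, that term has $L^2$ norm at most $CN^{-1/2}$.

Choose $\beta>0$ with $q\le\Gamma+\beta\Id$. Take a uniform index $J$, a path $x$ with law $\mu$, and a standard Brownian motion $B^\circ$ in $\mR^d$. These are independent of each other and of everything else. With $i=J$, set
$$\Xi_t=\Xi^J_{t\wedge s}+\sqrt\beta B^\circ_{t\wedge s},\qquad L=L_J(x)\exp\Big\{\sqrt\beta\int_0^sa_t^*\dif B^\circ_t-\frac\beta2\int_0^s|a_t|^2\dif t\Big\}.$$
The last factor has conditional mean one. So Lemma \ref{D}$(iv)$ and \eqref{swap} give
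\begin{equation}\label{low}
\mE'D^\tau_\psi\ge e^{-8\delta}\mE'\big[L(\psi(x)-c_J)^2\big].
\end{equation}

Each entry of $W$ lies in at most two rows. Writing $W^{J\cdot}$ for row $J$, we obtain from (E3) and \eqref{tilt} that
\begin{equation}\label{row}
H(\sL'(\xi^J)|\mu)\le\delta^2,\qquad\mE'H\big(\sL'(W^{J\cdot}|J,\xi)\,|\,\sL(W^{J\cdot}|J)\big)\le2\delta^2.
\end{equation}
By Pinsker's inequality these laws are also close in total variation. Moreover $\mE'\|\Gamma^N_t-\Gamma_t\|\to0$ for every $t$, by Hoeffding's inequality and (E1). Under $\mP$, given $(J,x,\xi)$, the pair $(\Xi,\log L)$ is Gaussian.

It follows that, along a subsequence, $(x,\xi^J,c_J,\Xi,L)$ converges in law to some $(x,\xi^\infty,c,\Xi^\infty,L^\infty)$. For $\Xi$ this is meant in the sense of finite-dimensional distributions. In the limit:
\begin{itemize}
\item $x$ has law $\mu$ and is independent of $(\xi^\infty,c,\Xi^\infty)$;
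\item $\xi^\infty$ has law $\mu$;
\item $\Xi^\infty$ is independent of $\xi^\infty$, and is a centred Gaussian process on $[0,s_\infty]$ with independent increments and covariance $(\Gamma_t+\beta\Id)\dif t$.
\end{itemize}
Furthermore, with $a_t=A(f(x_t)-f(\xi^\infty_t))$,
$$L^\infty=\exp\Big\{\int_0^{s_\infty}a_t^*\dif\Xi^\infty_t-\frac12\int_0^{s_\infty}a_t^*(\Gamma_t+\beta\Id)a_t\dif t\Big\}.$$
By \eqref{low} and Fatou's lemma,
\begin{equation}\label{fatou}
\liminf\mE'D^\tau_\psi\ge\mE\big[L^\infty(\psi_\infty(x)-c)^2\big].
\end{equation}

{\bf Step 5.} We integrate out the noise that was not recorded.

Let
$$\zeta_k=\frac1{\sqrt N}\sum_jf(\xi^j_{t_{k-1}})(W^{Jj}_{t_k}-W^{Jj}_{t_{k-1}})+\sqrt\beta(B^\circ_{t_k}-B^\circ_{t_{k-1}}).$$
By \eqref{row} and the continuity of paths, $\sum_{t_k\le t}\zeta_k-\Xi_t\to0$ in probability for each $t$. Given $(J,\xi,\tau)$, the $\zeta_k$ are independent by (R), and their covariances are $\delta_k(S_{k,J}+\beta\Id)$.

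Under $\mP$, given $(J,\xi)$, the vector $\zeta_k$ is centred Gaussian with covariance at most $C\delta_k\Id$. Apply (E1) and \eqref{row} to a small multiple of $(|\zeta_k|-\alpha)_+^2/\delta_k$. We find that $\sum_k\mE'(|\zeta_k|-\alpha)_+^2$ is bounded for $\alpha=0$ and tends to $0$ for every $\alpha>0$. By Jensen's inequality, the same holds after centring each $\zeta_k$ at its mean given $(J,\xi,\tau)$. So Lindeberg's condition holds conditionally, in probability.

Fix finitely many times. By Lindeberg's theorem, the conditional characteristic function of the values of $\Xi$ at these times differs by $o(1)$, in probability, from that of a Gaussian law. The mean and covariance of this law are functions of $(J,\xi,\tau)$. Let $\Xi''$ be a centred Gaussian process with independent increments and covariance $(\Gamma_t+\beta\Id-q_t)\dif t$ on $[0,s_\infty]$. By \eqref{cov}, after adding $o(1)\Id$, the above covariance dominates that of $\Xi''$ at the chosen times.

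Since $\xi^J$ and $c_J$ are functions of $(J,\xi,\tau)$, the law of $(\xi^\infty,c,\Xi^\infty)$ at these times is therefore a convolution, in its last component, with the law of $\Xi''$. The other factor is unique, because Gaussian characteristic functions do not vanish. These factors are thus consistent as the times vary, and Kolmogorov's theorem gives a process $\Xi'$ with
$$(\xi^\infty,c,\Xi^\infty)\overset{d}{=}(\xi^\infty,c,\Xi'+\Xi''),\qquad\Xi''\text{ independent of }(\xi^\infty,c,\Xi').$$
Dividing characteristic functions shows that $\Xi'$ is independent of $\xi^\infty$ and has the law of $\int q^{1/2}\dif\bar W$.

Integrating out $\Xi''$ replaces $L^\infty$ in \eqref{fatou} by
$$L'(x)=\exp\Big\{\int_0^{s_\infty}a_t^*\dif\Xi'_t-\frac12\int_0^{s_\infty}a_t^*q_ta_t\dif t\Big\}.$$
This is the likelihood ratio of $x$ against the true path $\xi^\infty$ in the channel \eqref{U}. Therefore
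$$\liminf\mE'D^\tau_\psi\ge\mE\min_{y\in\mR}\int L'(x)(\psi_\infty(x)-y)^2\mu(\dif x)=e_\infty,$$
where the equality is Bayes' formula. This contradicts \eqref{tilt}.
\end{proof}

\section{Proofs of Theorems \ref{one} and \ref{many}}\label{proofs}

\subsection{The lower bounds}

We first make some reductions. We may clip $\hat\varphi$ to $[-1,1]^N$, since this does not increase the error.

It suffices to prove, for each $\eta$, a bound $e^{-cN}$ in the system of Section \ref{ldp}, uniformly over deterministic filters. Indeed, such a bound then holds for random seeds too. By Girsanov's theorem, convexity and \eqref{chaos}, the law of $(\xi,Y)$ in \eqref{sys} has relative entropy at most
$$C\sum_i\mE\sup_t|X^i_t-\xi^i_t|^2=o(N)$$
with respect to its law in Section \ref{ldp}. By (E1), an event of probability $e^{-cN}$ there has vanishing probability in \eqref{sys}. By \eqref{chaos}, $\varphi(\xi^i_T)$ can then be replaced by $\varphi(X^i_T)$.

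Given $\delta$, a filter with time step at most $\delta/2$ has partition points $0=t_0<\dots<t_m=T$ with mesh at most $\delta$ and $m\le2T/\delta+1$. Write down its state each time it reaches one of $t_1,\dots,t_m$. This produces a transcript $\tau$ with $mpM$ bits, which is at most $\delta^3N^2$ if $c$ is small.

The output is a function of $\tau$. So Lemma \ref{D}$(i)$ gives
\begin{equation}\label{out}
\mP\big(\err_N\le D^\tau_{\bar\varphi}-\eta/4\big)\le e^{-\eta N/8}.
\end{equation}

\medskip
{\bf Proof of Theorem \ref{one}$(i)$.}
Let $q_t=q^\circ_t+\alpha e^{\ell t}\Id$. By \eqref{lip}, we can fix $\ell$ so large that $q_t-\cS^t_t(q)\ge\frac\alpha2\Id$ for all $\alpha>0$. Then fix $\alpha$ so small that $e(q)\ge e(q^\circ)-\eta/4$. Put $\eta'=\min(\alpha/2,\eta/4)$, and take $\delta$ from Proposition \ref{key} for $(q,\eta')$.

Let $\tau^{k}$ consist of the first $k$ recorded states. It is a transcript on $[0,t_k]$, and $\tau^{l-1}$ is an $l$-admissible prefix of it for $l\le k$. By \eqref{eS},
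$$e_{t_k}(q;\psi_{\theta,t_k})-\eta'\ge\theta^*(\Gamma-q)_{t_k}\theta.$$
Apply Proposition \ref{key} with $s=t_k$, for $0\le k<m$. Outside an event of probability $|\Theta_\delta|e^{-\delta^2N}$, the events $\cG_1(\tau^0),\dots,\cG_k(\tau^{k-1})$ together imply $\cG_{k+1}(\tau^k)$.

By induction, all $m$ events hold outside an exponentially small set. One more application, with $s=T$ and $\psi=\bar\varphi$, gives $D^\tau_{\bar\varphi}\ge e(q^\circ)-\eta/2$ outside such a set. We conclude by \eqref{out}. \qed

\medskip
{\bf Proof of Theorem \ref{many}$(i)$.}
Let $q=q^{(\alpha)}$, with $\alpha>0$ so small that $e(q)\ge e(q^+)-\eta/4$. Put $\eta'=\min(\alpha/2,\eta/4)$, and take $\delta$ from Proposition \ref{key} for $(q,\eta')$. Since $q=\cS^T(q)+\alpha\Id$, \eqref{eS} gives
\begin{equation}\label{margin}
e_0(q;\psi_{\theta,t})\ge e_T(q;\psi_{\theta,t})\ge\theta^*(\Gamma-q)_t\theta+2\eta'.
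\end{equation}

Now let $\tau^l$ consist of the first $l$ \emph{bits} of $\tau$, and put
$$\Delta_l=\min_{k\le m,\ \theta\in\Theta_\delta}\Big(D^{\tau^l}_{\psi_{\theta,t_{k-1}}}-\theta^*(\Gamma-q)_{t_{k-1}}\theta\Big).$$
We claim that each of the events
$$\{\Delta_0\le\eta'\},\qquad\{0\le\Delta_l\le\eta'\},\qquad\{\Delta_{l+1}\le\Delta_l-\eta'\}$$
has exponentially small probability, uniformly in $l$. For the first, use \eqref{margin} and Proposition \ref{key} with $s=0$. For the second, note that $\tau^l$ is a $k$-admissible prefix of itself for every $k$, and that $\{\Delta_l\ge0\}=\bigcap_k\cG_k(\tau^l)$. Then use \eqref{margin} and Proposition \ref{key} with $s=T$. For the third, use Lemma \ref{D}$(iii)$.

There are at most $N^2$ values of $l$. So, outside an exponentially small set, the sequence $\Delta_l$ starts above $[0,\eta']$ and neither enters this interval nor jumps over it. Hence $\bigcap_k\cG_k(\tau)$ holds. Proposition \ref{key} with $\psi=\bar\varphi$, followed by \eqref{out}, completes the proof. \qed

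\subsection{The upper bounds}

We return to the system \eqref{sys}. Fix $m$, and put $h=T/m$ and $t_k=kh$. Let $F_t$ be the $N\times d$ matrix with rows $f(X^i_t)^*$. Then
$$\Lambda_k:=\frac{Y_{t_k}-Y_{t_{k-1}}}{\sqrt{hN}}=\frac1{N\sqrt h}\int_{t_{k-1}}^{t_k}F_tAF_t^*\dif t+\tilde W_k,$$
where the $\sqrt N\tilde W_k$ are independent GOE matrices. The operator norms of $\Lambda_k$ and $\tilde W_k$ are bounded by a constant with probability tending to one.

Our filter keeps a vector $Z^i$ for each particle, which is initially empty. A \emph{query} $(k,\chi)$, with $\chi$ Lipschitz, forms the vector $v=(\chi(Z^i))_i$ and appends $(\Lambda_kv)_i$ to $Z^i$.

\begin{lemma}\label{query}
Consider a fixed finite sequence of queries. There is a pair $(\xi,Z)$, with $\xi$ of law $\mu$ and $Z$ defined recursively, with the following properties. The query $(k,\chi)$ appends to $Z$ the sum of
$$g_\chi(\xi)=h^{-1/2}\int_{t_{k-1}}^{t_k}f(\xi_t)^*A\,\mE[f(\xi_t)\chi(Z)]\dif t,$$
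a function of the previous $Z$, and an independent standard Gaussian. Provided that the variables $\chi(Z)$ used with the same $k$ are orthonormal in $L^2$, there are, on an enlarged probability space, independent copies $(\xi^i,\bar Z^i)$ of $(\xi,Z)$ such that $\frac1N\sum_i|Z^i-\bar Z^i|^2\to0$ in probability.
\end{lemma}

\begin{proof}
We argue by induction, with the conditioning technique of \cite{bo,bm}. Errors are measured in Euclidean norm, in probability. By \eqref{chaos} and the law of large numbers, the signal part of $\Lambda_kv$ is $(g_\chi(\xi^i))_i+o(\sqrt N)$.

Let $\Pi$ be the projection onto the span of the earlier query vectors $v'$ for batch $k$. By orthonormality, $|\Pi v|=o(\sqrt N)$ and $|v|^2/N\to1$. Hence
$$\tilde W_kv=\sum_{v'}\frac{(\tilde W_kv')\cdot v}{N}\,v'+\Pi^\perp\tilde W_k\Pi^\perp v+o(\sqrt N).$$
Each $\tilde W_kv'$ is an earlier answer minus its signal part. So the coefficients in the sum converge to constants, and the sum gives the function of the previous $Z$.

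Given the signals and all earlier answers, $\Pi^\perp\tilde W_k\Pi^\perp$ has the law that it would have for deterministic $\Pi$. Thus the second term is conditionally centred Gaussian. By \eqref{goe}, its covariance is $(1+o(1))\Id$ plus a matrix of bounded rank and norm. It is therefore within $o(\sqrt N)$ of a standard Gaussian vector that is independent of the past.
\end{proof}

{\bf Proof of Theorems \ref{one}$(ii)$ and \ref{many}$(ii)$.}
On a visit to batch $k$, let $Z'$ be the current state in the one-pass case, and the state at the beginning of the pass in the many-pass case. Choose Lipschitz functions of $Z'$ within $h$, in $L^2$, of the coordinates of $\mE[f(\xi_{t_{k-1}})|Z']$. Orthonormalize them, in the limiting law, against each other and against the functions already used with batch $k$. Discard those that vanish, and query the others.

Let $\mathcal P_k$ be the projection in $L^2$ onto the span of all functions used so far with batch $k$. They are all functions of $Z'$. Hence
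\begin{equation}\label{qt}
\begin{split}
\tilde q_k&:=\mE\big[\mathcal P_kf(\xi_{t_{k-1}})\,\mathcal P_kf(\xi_{t_{k-1}})^*\big]\\
&=\mE\big[\mE[f(\xi_{t_{k-1}})|Z']\,\mE[f(\xi_{t_{k-1}})|Z']^*\big]+O(h).
\end{split}
\end{equation}

By Lemma \ref{query}, $Z$ carries the same information as a Gaussian channel to which batch $k$ contributes the map
$$x\longmapsto h^{-1/2}\int_{t_{k-1}}^{t_k}f(x_t)^*A\,\mathcal P_kf(\xi_t)\dif t\in L^2.$$
By continuity of paths, its kernel differs from $\int_{t_{k-1}}^{t_k}f(x_t)^*A\tilde q_kAf(x'_t)\dif t$ by $o(h)$ in the norm $\|\cdot\|_\mu$, uniformly in $k$.

In the one-pass case, Lemma \ref{stab} and \eqref{qt} give, as $h\to0$,
$$\|\tilde q_k-q^\circ_{t_{k-1}}\|\le Ch\sum_{l<k}\|\tilde q_l-q^\circ_{t_{l-1}}\|+o(1).$$
By Gronwall's lemma and Lemma \ref{stab}, $\mE\,\Var(\varphi(\xi_T)|Z)\to e(q^\circ)$.

In the many-pass case the same estimates show, by induction on $p$, that after $p$ passes $\tilde q$ converges as $h\to0$ to the $p$-th iterate of $\cS^T$ started from $0$. These iterates increase to $q^-$. So $\mE\,\Var(\varphi(\xi_T)|Z)$ is arbitrarily close to $e(q^-)$ for $p$ large and then $h$ small.

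In both cases fix such an $h\le\delta$. Output a Lipschitz approximation of $\mE[\varphi(\xi_T)|Z]$, evaluated at $Z^i$. By Lemma \ref{query} and \eqref{chaos}, the error then converges in probability to a value that we can make at most $\eta/2$ above the target.

It remains to store the state in finitely many bits. Clip each appended coordinate to $[-1/\kappa,1/\kappa]$ and round it to $\kappa\mathbb Z$. By Lemma \ref{query}, doing this to the exact iterates causes a mean square change whose limit as $N\to\infty$ vanishes as $\kappa\to0$. With probability tending to one, the filter is a composition of boundedly many maps with bounded Lipschitz constants. So for a small fixed $\kappa$, the error changes by less than $\eta/4$ with probability tending to one. The state now takes at most $CN$ bits. \qed

\end{document}
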